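\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal H}
\newcommand{\HS}{\mathcal H_{\mathbf\Sigma}}
\newcommand{\HW}{\mathcal H^{w}}
\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\da}{\langle a\rangle}
\newcommand{\db}{\langle b\rangle}

\begin{document}

\title{Completeness for pure and inductive axioms in\\ many-sorted hybrid modal logic using a witness rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend frame completeness for many-sorted hybrid polyadic modal logic from pure axioms to inductive axioms, a class that contains both the pure and the Sahlqvist formulas. The language, with or without the binder $\forall$, is unchanged. The deductive system receives one new rule, which discharges a finite list of witnesses of arbitrary length. We prove that: (a) with this rule, every set of inductive axioms is strongly complete for the frames it defines; and (b) in the binder-free language with two unary operators, no finite set of sound $\Pi_2$-rules can take its place, even for the pure extensions of one fixed Sahlqvist formula. We also give a pure axiom for which the original system with the binder is incomplete; the new rule removes this defect.
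\end{abstract}

\section{Introduction}\label{sec:intro}

When the operational semantics of a programming language is given by modal axioms, verification depends on the completeness of the logic \emph{extended with those axioms}. Leu\c stean, Moang\u a and \c Serb\u anu\c t\u a \cite{lms} introduced for this purpose the many-sorted hybrid systems $\HS(@)$ and $\HS(@,\forall)$. Their main theorem asserts strong frame completeness for extensions by \emph{pure} axioms, that is, axioms without propositional variables.

Natural properties of programs, such as confluence, are expressed by Sahlqvist axioms that are not pure. The theorem cannot simply be extended to them. Ten Cate, Marx and Viana \cite{cmv} showed that a pure axiom and a Sahlqvist axiom, each complete by itself, may together give an incomplete logic. The completeness results known to us that combine the two kinds either require converse operators in the language \cite{gv01}, or apply only to subclasses of the hybrid inductive formulas \cite{cr,zhao1,zhao2}.

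In this paper we remove both restrictions by adding a deduction rule. The main idea is to let a proof introduce a fresh propositional variable for a set of worlds, just as it introduces a fresh nominal for a world. The assumptions about the new sets and the new worlds refer to one another, so our rule discharges a whole list of them at once. With this rule, every set of inductive axioms is strongly frame complete, over any many-sorted polyadic signature and in both languages of \cite{lms} (Theorem~\ref{th:comp}). In particular, pure and Sahlqvist axioms can be mixed freely.

One comment on the form of the rule is needed. It has a single premise and does not depend on the axioms, but the length of its list is not bounded. The customary hybrid rules have a fixed shape, in which some symbols are required to be fresh; they are \emph{$\Pi_2$-rules}. We prove that finitely many sound rules of that kind are never enough in the binder-free language with two unary operators, even if they are designed for the single axiom $[b]p\to\da[b]p$ (Theorem~\ref{th:lower}).

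Section~\ref{sec:prel} recalls the systems of \cite{lms} and shows that the completeness statement for $\HS(@,\forall)$ needs a correction. The new rule and the completeness theorem are in Section~\ref{sec:wit}. Section~\ref{sec:lower} contains a worked derivation and the impossibility result. Related work and open questions are discussed in Section~\ref{sec:final}.

\section{Preliminaries: many-sorted hybrid modal logic}\label{sec:prel}

We fix ${\mathbf\Sigma}=(S,\Sigma,N)$, where $(S,\Sigma)$ is a many-sorted signature and $N$ is an $S$-sorted set of constant nominals. For each sort $s$ we have infinite sets ${\rm PROP}_s$, ${\rm NOM}_s$ and ${\rm SVAR}_s$ of propositional variables, nominals and state variables, all pairwise disjoint. A \emph{name} is a nominal or a constant nominal. A \emph{letter} is a propositional variable or a non-constant nominal. The formulas of $\HS(@,\forall)$ are
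\[
\phi_s::=p\mid j\mid y\mid\neg\phi_s\mid\phi_s\vee\phi_s\mid\sigma(\phi_{s_1},\dots,\phi_{s_n})\mid @^s_k\phi_t\mid\forall x\,\phi_s .
\]
Here the propositional variable $p$, the name $j$ and the state variable $y$ have sort $s$, the operator $\sigma$ is in $\Sigma_{s_1\cdots s_n,s}$, the name $k$ has sort $t$, and $x$ is a state variable of any sort. The language $\HS(@)$ omits state variables and $\forall$. We put $\sigma^\Box(\phi_1,\dots,\phi_n)=\neg\sigma(\neg\phi_1,\dots,\neg\phi_n)$ and $\exists x\,\phi=\neg\forall x\neg\phi$. Sorts are omitted when the context determines them.

A \emph{frame} $\F$ consists of nonempty sets $W_s$, relations $R_\sigma\subseteq W_s\times W_{s_1}\times\dots\times W_{s_n}$, and a world $w^c$ of the right sort for each $c\in N$. A \emph{model} $\M=(\F,V)$ adds a sorted valuation, which gives a set $V(p)$ for each propositional variable and a world $V(j)$ for each nominal. We put $V(c)=w^c$. An \emph{assignment} $g$ is a sorted map from state variables to worlds. A name or state variable is true exactly at the world it denotes, the propositional clauses are the usual ones, and
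\begin{itemize}
\item $\M,g,w\models\sigma(\phi_1,\dots,\phi_n)$ iff there are $w_1,\dots,w_n$ with $R_\sigma ww_1\dots w_n$ and $\M,g,w_i\models\phi_i$ for all $i$;
\item $\M,g,w\models @_k\phi$ iff $\M,g,V(k)\models\phi$;
\item $\M,g,w\models\forall x\,\phi$ iff $\M,g',w\models\phi$ for all $g'$ that differ from $g$ at most on $x$.
\end{itemize}
Assignments are to be ignored in $\HS(@)$. A formula is \emph{valid} in $\F$ if it is true at all worlds of its sort under all valuations and assignments. For $\Gamma\cup\{\phi\}$ of one sort, $\Gamma\models_\Lambda\phi$ means that, in frames validating $\Lambda$, every valuation, assignment and world satisfying $\Gamma$ also satisfies $\phi$.

An \emph{instance} of $\phi$ is obtained by uniformly replacing some propositional variables by formulas, without capturing state variables, and some nominals and free state variables by names. Sorts must be respected. Such a replacement has the same effect on truth as the corresponding change of valuation and assignment, so it preserves validity in a frame.

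\begin{figure}[ht]
\small
\centerline{\bf The system $\HS(@)$}
\medskip
\begin{tabular}{rl}
& all propositional tautologies, on every sort\\
$(K_\sigma)$ & $\sigma^\Box(\dots,\phi\to\psi,\dots)\to(\sigma^\Box(\dots,\phi,\dots)\to\sigma^\Box(\dots,\psi,\dots))$\\
$(Dual_\sigma)$ & $\sigma(\phi_1,\dots,\phi_n)\leftrightarrow\neg\sigma^\Box(\neg\phi_1,\dots,\neg\phi_n)$\\
$(K@)$ & $@_j(\phi\to\psi)\to(@_j\phi\to @_j\psi)$\qquad $(Ref)$\ \ $@_jj$\\
$(SelfDual)$ & $@_j\phi\leftrightarrow\neg @_j\neg\phi$\qquad $(Agree)$\ \ $@_k@_j\phi\leftrightarrow @_j\phi$\\
$(Intro)$ & $j\to(\phi\leftrightarrow @_j\phi)$\qquad $(Back)$\ \ $\sigma(\dots,@_j\psi,\dots)\to @_j\psi$\\[2pt]
$(MP)$ & from $\phi$ and $\phi\to\psi$ infer $\psi$\qquad $(UG)$\ \ from $\phi$ infer $\sigma^\Box(\dots,\phi,\dots)$\\
$(Gen@)$ & from $\phi$ infer $@_j\phi$\qquad $(BroadcastS)$\ \ from $@^s_j\phi$ infer $@^{s'}_j\phi$\\
$(Subst)$ & from $\phi$ infer any instance of $\phi$\\
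$(Name@)$ & from $@_j\phi$ infer $\phi$, if $j\in{\rm NOM}$ does not occur in $\phi$\\
$(Paste)$ & from $@_j\sigma(\dots,k,\dots)\wedge @_k\phi\to\psi$ infer $@_j\sigma(\dots,\phi,\dots)\to\psi$,\\
& if $k\in{\rm NOM}$ does not occur in the conclusion
\end{tabular}
\medskip

\centerline{\bf Additions for $\HS(@,\forall)$}
\medskip
\begin{tabular}{rl}
$(Q1)$ & $\forall x(\phi\to\psi)\to(\phi\to\forall x\,\psi)$, if $x$ is not free in $\phi$\\
$(Q2)$ & $\forall x\,\phi\to\phi[z/x]$, if $z$ is a name or a state variable substitutable for $x$\\
$(Barcan)$ & $\forall x\,\sigma^\Box(\dots,\phi,\dots)\to\sigma^\Box(\dots,\forall x\,\phi,\dots)$, if $x$ is free in no other argument\\
$(Barcan@)$ & $\forall x\,@_j\phi\to @_j\forall x\,\phi$\qquad $(Name)$\ \ $\exists x\,x$\\
$(Nom\,x)$ & $@_kx\wedge @_jx\to @_kj$\qquad $(Gen)$\ \ from $\phi$ infer $\forall x\,\phi$
\end{tabular}
\caption{The deductive systems of \cite{lms}}\label{fig:base}
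\end{figure}

From now on $\HH$ stands for either system in Figure~\ref{fig:base}, and $\HH+\Lambda$ has all instances of the members of $\Lambda$ as further axioms. Deduction is local: $\Gamma\vdash\phi$ means that $\gamma_1\wedge\dots\wedge\gamma_n\to\phi$ is a theorem for some $\gamma_i\in\Gamma$. The set $\Gamma$ is \emph{consistent} if $\Gamma\nvdash\bot$. The Completeness Theorem of \cite{lms} states that, for pure $\Lambda$, every set consistent in $\HH+\Lambda$ is satisfiable in a frame validating $\Lambda$.

\begin{remark}[Problems]\label{rem:problems}
Three issues remain.
\begin{itemize}
\item[(i1)] The theorem says nothing about axioms with propositional variables. In $\HS(@)$ these cannot always be replaced by pure axioms; confluence is an example \cite{bc}.
\item[(i2)] For $\HS(@)$, the theorem becomes false if $\Lambda$ may also contain a Sahlqvist formula \cite{cmv}.
\item[(i3)] For $\HS(@,\forall)$, the statement already fails for a pure axiom, as we now show.
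\end{itemize}
\end{remark}

\begin{proposition}\label{prop:gap}
Let ${\mathbf\Sigma}$ have one sort, no operators and one constant nominal $c$. Then $\forall x\,x$ is valid in all frames validating the pure formula $c$, but it is not a theorem of $\HS(@,\forall)+\{c\}$.
\end{proposition}

\begin{proof}
A frame validating $c$ has one world, so it validates $\forall x\,x$. Now take a frame with two worlds. Call a formula \emph{good} if it is true at $w^c$ under every assignment and every valuation that sends all nominals to $w^c$. The formula $c$ is good, and so are the axioms of Figure~\ref{fig:base}, being valid. Goodness is preserved by $(MP)$, $(Subst)$ and $(Gen)$. It is preserved by $(Gen@)$ and $(Name@)$ because $@_j\phi$ is good iff $\phi$ is. The rule $(BroadcastS)$ is trivial, while $(UG)$ and $(Paste)$ have no applications. So all theorems are good, and $\forall x\,x$ is not.
\end{proof}

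The step that fails in \cite{lms} is the lemma on generalization on nominals. It replaces a nominal by a state variable throughout a proof, although $@_x$ is not in the language.

\section{Many-sorted hybrid modal logic with witnesses}\label{sec:wit}

We first define the axioms we want to handle, and the models from which their truth passes to the underlying frame. The next definition adapts those of \cite{gv06,cr} to our languages. A formula is \emph{negative} if every occurrence of a propositional variable lies under an odd number of negations. A negative formula stays true when the values of propositional variables shrink.

\begin{definition}[Inductive formulas]\label{def:ind}
Let $\prec$ be a strict linear order on the propositional variables of all sorts. The \emph{box formulas with head $p$} are
\[
\beta::=p\mid\nu\vee\beta\mid\sigma^\Box(\nu_1,\dots,\nu_{i-1},\beta,\nu_{i+1},\dots,\nu_n)\mid @_j\beta\mid\forall x\,\beta,
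\]
where $\nu,\nu_1,\dots,\nu_n$ are negative and all their propositional variables are $\prec p$. The \emph{antecedents} are built from arbitrary negative formulas and box formulas using $\wedge$, $\vee$, the operators $\sigma$, $@_j$ and $\exists x$. In $\HS(@)$ the binders are omitted.

A formula $\phi$ is \emph{inductive} if, possibly after some of its propositional variables are uniformly replaced by their negations, $\neg\phi\leftrightarrow A$ is valid in all frames for some order $\prec$ and some antecedent $A$.
\end{definition}

Every pure formula is inductive, since its negation is vacuously negative. Every Sahlqvist formula \cite{brv} is inductive, since boxed atoms are box formulas. For a many-sorted example, take $exec:CtrlStack\times Config\to Config$ and put $\langle\pi\rangle\gamma=exec(\pi,\gamma)$ and $[\pi]\gamma=exec^\Box(\neg\pi,\gamma)$. Confluence of the commands named $j$ and $k$ is expressed by the inductive formula $\langle j\rangle[k]p\to[k]\langle j\rangle p$.

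\begin{definition}[Comprehensive models and persistent formulas]
For a formula $\theta$ of sort $t$ and $k\in{\rm NOM}_t$, let
\[
\|k.\theta\|_{\M,g}=\{v\in W_t\mid \M[k\mapsto v],g,v\models\theta\},
\]
where $\M[k\mapsto v]$ is $\M$ with $k$ reinterpreted as $v$. The pair $(\M,g)$ is \emph{comprehensive} if every world is denoted by a name and every set $\|k.\theta\|_{\M,g}$ is the value of a propositional variable.

A formula $\phi$ is \emph{persistent} if it is valid in the frame of every comprehensive pair in which all instances of $\phi$ are true everywhere. Here the language may be extended by new letters.
\end{definition}

\begin{proposition}[Inductive formulas are persistent]\label{prop:pers}
Every inductive formula of $\HS(@)$ or $\HS(@,\forall)$ is persistent.
\end{proposition}

\begin{proof}
Let $(\M,g)$ be comprehensive, with $\M=(\F,V)$, and let $\phi$ be inductive and not valid in $\F$. We find an instance of $\phi$ that fails somewhere in $(\M,g)$.

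Negating some variables gives an instance that is valid in the same frames. So we may assume that $\neg\phi$ is equivalent to an antecedent $A$, true at a world $w$ under some valuation $U$ and some assignment. In $\phi$ and $A$, replace each nominal and each free state variable by a name whose denotation in $\M$ is the value of that symbol. After this, $A$ has no free state variables and we may take $U$ to agree with $V$ on nominals. The valuations $U',U_r$ below also agree with $V$ on nominals.

\emph{Step 1.} There is a finite set $T$ of pairs $(j,B)$, where $j$ is a name and $B$ is a negative or box formula without free state variables, such that:
\begin{itemize}
\item under $U$, each such $B$ is true at the corresponding $V(j)$;
\item under any $U'$ with this same property, $A$ is true at $w$.
\end{itemize}
This follows by induction on the construction of $A$. For a negative or box formula, take a name of $w$. For $\wedge$ take a union, and for $\vee$ choose a true disjunct. For $\sigma$ choose a witnessing tuple of worlds and take the union of the sets obtained there. For $@_j$ move to $V(j)$. For $\exists x\,A'$ use $A'[l/x]$, where $l$ names a witness.

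\emph{Step 2.} For a box formula $\beta$ with head $p$, an assignment $h$ and a world $u$, define a set $D_\beta(U',h,u)$ by recursion:
\begin{itemize}
\item for $p$ it is $\{u\}$;
\item for $\nu\vee\beta$ it is empty if $\nu$ is true at $u$ under $U',h$, and is $D_\beta(U',h,u)$ otherwise;
\item for $\sigma^\Box(\nu_1,\dots,\beta,\dots,\nu_n)$, with $\beta$ in place $i$, it is the union of the sets $D_\beta(U',h,u_i)$ over all tuples with $R_\sigma uu_1\dots u_n$ such that $\nu_m$ is false at $u_m$ under $U',h$ for all $m\ne i$;
\item for $@_j\beta$ it is $D_\beta(U',h,V(j))$;
\item for $\forall x\,\beta$ it is the union of the sets $D_\beta(U',h',u)$ over all $x$-variants $h'$ of $h$.
\end{itemize}
Induction on $\beta$ gives
\begin{equation}\label{eq:box}
(\F,U'),h,u\models\beta\quad\text{iff}\quad D_\beta(U',h,u)\subseteq U'(p).
\end{equation}
The only propositional variables on which $D_\beta$ depends are those of $\beta$ that are $\prec p$. It is monotone in their values, because the side formulas are negative.

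\emph{Step 3.} Let $p_1\prec\dots\prec p_m$ be the propositional variables of $A$. We choose successively variables $q_r$ with $V(q_r)\subseteq U(p_r)$. Write $U_r$ for the valuation obtained from $U$ by giving $p_i$ the value $V(q_i)$ for all $i\le r$.

Suppose $q_1,\dots,q_{r-1}$ have been chosen. Let $T_r$ consist of the pairs $(j,\beta)\in T$ in which $\beta$ is a box formula with head $p_r$, and put
\[
P_r=\bigcup_{(j,\beta)\in T_r}D_\beta(U_{r-1},g,V(j)).
\]
Monotonicity and (\ref{eq:box}) for $U$ give $P_r\subseteq U(p_r)$. Let $t$ be the sort of $p_r$, take $k\in{\rm NOM}_t$ not occurring in $T$, and put
\[
\theta=\bigvee_{(j,\beta)\in T_r}\neg @^t_j\,\beta[q_1/p_1,\dots,q_{r-1}/p_{r-1},\neg k/p_r],
\]
where the substitution is simultaneous and the empty disjunction is $\bot$. In $\M[k\mapsto v]$ the formula $\neg k$ defines $W_t\setminus\{v\}$. By (\ref{eq:box}), the disjunct for $(j,\beta)$ is therefore true iff $v\in D_\beta(U_{r-1},g,V(j))$. Hence $P_r=\|k.\theta\|_{\M,g}$, and comprehensiveness gives $q_r$ with $V(q_r)=P_r$.

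Under $U_m$, the box formulas of $T$ are true at their worlds by (\ref{eq:box}). The negative formulas of $T$ are true at theirs because the valuation has only shrunk. By Step 1, $A$ is true at $w$ under $U_m$. So $\M,g,w\not\models\phi[q_1/p_1,\dots,q_m/p_m]$.
\end{proof}

We now need a deductive system whose Henkin models are comprehensive.

\begin{definition}[Witness lists]
An \emph{entry} of sort $s$ has a \emph{datum}, \emph{introduces} some letters of the appropriate sorts, and has \emph{clauses} of sort $s$, as shown in Figure~\ref{fig:wit}. A \emph{witness list} is a finite sequence of entries of one sort such that the introduced letters are pairwise distinct, and none of them occurs in the datum of its own entry or of an earlier entry. The system $\HW$ is $\HH$ together with the rule $(Wit)$.
\end{definition}

\begin{figure}[ht]
\small
\begin{center}
\begin{tabular}{llll}
 & Datum & Introduces & Clauses\\ \hline
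(w1) & none & $k$ & $k$\\
(w2) & $@_j\sigma(\phi_1,\dots,\phi_n)$ & $k_1,\dots,k_n$ & $@_j\sigma(\phi_1,\dots,\phi_n)\to @_j\sigma(k_1,\dots,k_n)\wedge\bigwedge_i @_{k_i}\phi_i$\\
(w3) & $(k,\theta)$ & $p$ & $@_lp\leftrightarrow @_l\theta[l/k]$, for every name $l$ of sort $t$\\
(w4) & $x$ & $k$ & $@_kx$\\
(w5) & $@_j\forall x\,\phi$ & $k$ & $@_j\phi[k/x]\to @_j\forall x\,\phi$
\end{tabular}
\end{center}
In (w3), $\theta$ has sort $t$, $k\in{\rm NOM}_t$ and $p\in{\rm PROP}_t$. In $\HS(@)$, (w4) and (w5) are omitted.
\medskip

\noindent$(Wit)$\quad From $\chi\to\psi$ infer $\psi$, if $\chi$ is a finite conjunction of clauses of a witness list and no letter introduced by that list occurs in $\psi$.
\caption{The witness rule}\label{fig:wit}
\end{figure}

The essential point is that the name $l$ in (w3) is unrestricted. It may be introduced by a later entry whose datum contains $p$. Given the list, an application of $(Wit)$ is checked by inspecting syntax alone.

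\begin{proposition}[Soundness]\label{prop:sound}
For every $\Lambda$, the theorems of $\HW+\Lambda$ are valid in all frames validating $\Lambda$.
\end{proposition}

\begin{proof}
The axioms of Figure~\ref{fig:base} are valid and its rules preserve validity in a frame; for $(Name@)$ and $(Paste)$ one reinterprets the fresh nominal. Consider an application of $(Wit)$ whose premise is valid in $\F$, and fix a valuation $V$, an assignment $g$ and a world $w$ of the sort of $\psi$. Go through the list in order, changing the current model $\M$ on the letters introduced by each entry:
\begin{itemize}
\item for (w1), let $k$ denote $w$, and for (w4), let $k$ denote $g(x)$;
\item for (w2), if the datum is true, let $k_1,\dots,k_n$ denote a tuple witnessing it;
\item for (w3), give $p$ the value $\|k.\theta\|_{\M,g}$;
\item for (w5), if the datum is false, let $k$ denote a value of $x$ that refutes $\phi$ at the world denoted by $j$.
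\end{itemize}
After its step, the clauses of an entry are true at $w$ under $g$. In case (w3) this holds whichever world $l$ denotes. Later steps change neither the letters of its datum nor the letters it introduced, so its clauses stay true. In the final model $\chi$ is true at $w$, hence so is $\psi$. No letter of $\psi$ was changed, so $(\F,V),g,w\models\psi$.
\end{proof}

For the rest of the section $\Lambda$ is arbitrary, and provability and consistency refer to $\HW+\Lambda$. For a maximal consistent set $\Theta$ of sort $s$ and a name $j$ of any sort, put $\Theta_j=\{\phi\mid @^s_j\phi\in\Theta\}$.

\begin{lemma}\label{lem:basic}
For names and formulas of the appropriate sorts:
\begin{enumerate}
\item $\Theta_j$ is a maximal consistent set containing $j$;
\item $@_k\phi\in\Theta_j$ iff $\phi\in\Theta_k$;
\item $k\in\Theta_j$ iff $\Theta_j=\Theta_k$, and $k\in\Theta$ implies $\Theta=\Theta_k$;
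\item if $\sigma(k_1,\dots,k_n)\in\Theta_j$ and $\phi_i\in\Theta_{k_i}$ for all $i$, then $\sigma(\phi_1,\dots,\phi_n)\in\Theta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The set $\Theta_j$ contains all theorems of its sort by $(Gen@)$ and is closed under $(MP)$ by $(K@)$. It contains exactly one of $\phi,\neg\phi$ by $(SelfDual)$, and it contains $j$ by $(Ref)$.

2. This is $(Agree)$.

3. If $k\in\Theta_j$, then $(Intro)$ and item 2 give $\phi\in\Theta_j$ iff $@_k\phi\in\Theta_j$ iff $\phi\in\Theta_k$. The converse follows from item 1. The claim about $\Theta$ is again $(Intro)$.

4. By $(Intro)$, $\vdash k\to\phi\vee @_k\neg\phi$. A normal operator is monotone and distributes over $\vee$ in each argument, so $(Back)$ yields
\[
\vdash\sigma(\dots,k,\dots)\to\sigma(\dots,\phi,\dots)\vee @_k\neg\phi .
\]
By items 1 and 2, $@_{k_i}\neg\phi_i\notin\Theta_j$. We can therefore replace $k_i$ by $\phi_i$, one argument at a time.
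\end{proof}

\begin{definition}[Witnessed sets]
A maximal consistent set is \emph{witnessed} if it contains a nominal and if, for every datum of kind (w2)--(w5) in the language, it contains all clauses of some entry with that datum.
\end{definition}

\begin{lemma}[Extended Lindenbaum Lemma]\label{lem:lind}
Every consistent set $\Gamma$ is contained in a witnessed maximal consistent set, in a language with additional letters.
\end{lemma}

\begin{proof}
Let $L_0$ be the given language and $s$ the sort of $\Gamma$. To obtain $L_{n+1}$, create one entry of sort $s$ for every datum of $L_n$, with pairwise distinct new letters as the introduced letters. At the first stage also create an entry (w1). Let $L_\omega$ be the union of these languages, and let $\Omega$ be the set of all clauses of all these entries, where $l$ in (w3) ranges over the names of $L_\omega$.

Suppose that $\Gamma\cup\Omega$ is inconsistent in $L_\omega$. Then $\vdash\chi\to\neg\gamma$ for finite conjunctions $\chi$ from $\Omega$ and $\gamma$ from $\Gamma$. Choose an entry for each conjunct of $\chi$, and list the chosen entries without repetition in the order of their stages. This is a witness list, and none of its introduced letters occurs in $\gamma$. By $(Wit)$, $\neg\gamma$ is a theorem in $L_\omega$.

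Its proof, including the witness lists used, involves finitely many letters. Renaming the new ones injectively to unused letters of $L_0$ preserves axioms and rule applications. So $\neg\gamma$ is a theorem in $L_0$, contrary to the consistency of $\Gamma$.

Thus $\Gamma\cup\Omega$ extends to a maximal consistent set. This set is witnessed, since every datum of $L_\omega$ belongs to some $L_n$.
\end{proof}

\begin{definition}[The Henkin model]
Let $\Theta$ be witnessed. The worlds of sort $t$ of $\M^\Theta$ are the sets $\Theta_j$, for names $j$ of sort $t$. Every name $j$ denotes $\Theta_j$. We put
\[
R_\sigma\Theta_j\Theta_{k_1}\dots\Theta_{k_n}\ \text{ iff }\ \sigma(k_1,\dots,k_n)\in\Theta_j,
\qquad V(p)=\{\Theta_j\mid p\in\Theta_j\},
\]
and we let $g^\Theta(x)$ be the world that contains $x$.
\end{definition}

The relation $R_\sigma$ does not depend on the choice of names, by Lemma~\ref{lem:basic}(3,4). A world containing $x$ exists by (w4). It is unique by $(Nom\,x)$ and Lemma~\ref{lem:basic}(3).

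\begin{lemma}[Truth Lemma]\label{lem:truth}
If $\Theta$ is witnessed, then $\M^\Theta,g^\Theta,\Theta_j\models\phi$ iff $\phi\in\Theta_j$. Moreover, $(\M^\Theta,g^\Theta)$ is comprehensive.
\end{lemma}

\begin{proof}
We use induction on the number of connectives of $\phi$. Atoms, Boolean connectives and $@_k$ are handled by the definitions and Lemma~\ref{lem:basic}(1--3).

If $\sigma(\phi_1,\dots,\phi_n)$ is true at $\Theta_j$, it belongs to $\Theta_j$ by the induction hypothesis and Lemma~\ref{lem:basic}(4). Conversely, if it belongs to $\Theta_j$, then (w2) supplies $k_1,\dots,k_n$ with $\sigma(k_1,\dots,k_n)\in\Theta_j$ and $\phi_i\in\Theta_{k_i}$, so it is true there.

Every world has a name. Hence $\forall x\,\psi$ is true at $\Theta_j$ iff $\psi[l/x]$ is true there for all names $l$ of the sort of $x$, that is, iff all these formulas belong to $\Theta_j$. By $(Q2)$ and (w5), this is equivalent to $\forall x\,\psi\in\Theta_j$.

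Finally, given $(k,\theta)$, let $p$ be introduced by an entry with this datum whose clauses lie in $\Theta$. For every name $l$ of the sort of $k$,
\[
\Theta_l\in V(p)\quad\text{iff}\quad\theta[l/k]\in\Theta_l\quad\text{iff}\quad\M^\Theta[k\mapsto\Theta_l],g^\Theta,\Theta_l\models\theta .
\]
So $V(p)=\|k.\theta\|_{\M^\Theta,g^\Theta}$.
\end{proof}

\begin{theorem}[Completeness]\label{th:comp}
Let $\HH$ be $\HS(@)$ or $\HS(@,\forall)$, let $\Lambda$ be a set of its formulas, and let $\Gamma\cup\{\phi\}$ be a set of formulas of one sort.
\begin{enumerate}
\item {\sf Model existence.} If $\Gamma$ is consistent in $\HW+\Lambda$, then it is satisfiable in a comprehensive pair, for a language with additional letters, in which all instances of members of $\Lambda$ are true everywhere.
\item {\sf Strong frame completeness for inductive extensions.} If every member of $\Lambda$ is inductive, or more generally persistent, then
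\[
\Gamma\models_\Lambda\phi\quad\text{iff}\quad\Gamma\vdash_{\HW+\Lambda}\phi .
\]
In particular this holds when $\Lambda$ is any set of pure formulas and Sahlqvist formulas.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Extend $\Gamma$ to a witnessed $\Theta$ by Lemma~\ref{lem:lind}. Since $\Theta$ contains a nominal, it is a world of $\M^\Theta$ by Lemma~\ref{lem:basic}(3). The instances of members of $\Lambda$ are theorems, so they belong to all worlds of their sorts. Now apply the Truth Lemma.

2. One direction is Proposition~\ref{prop:sound}. If $\Gamma\nvdash\phi$, apply item 1 to $\Gamma\cup\{\neg\phi\}$. The resulting frame validates every persistent member of $\Lambda$, and inductive formulas are persistent by Proposition~\ref{prop:pers}. Hence $\Gamma\not\models_\Lambda\phi$.
\end{proof}

This settles the three issues of Remark~\ref{rem:problems} for inductive axioms. Different members of $\Lambda$ may use different orders $\prec$, and neither $\Lambda$ nor the signature has to be countable.

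\section{A Sahlqvist axiom and the rules needed for it}\label{sec:lower}

We now illustrate $(Wit)$ on an example, and use the same example to show that finitely many rules of the customary kind cannot replace it. We work in $\HS(@)$ with one sort, no constant nominals and two unary operators $\da,\db$, whose duals are $[a],[b]$. Consider the Sahlqvist formula
\[
\alpha:=[b]p\to\da[b]p .
\]
Read as a statement about programs, it says that some $a$-step keeps the guarantees of the command $b$. It is valid in a frame iff every world $u$ has an $a$-successor $v$ with $R_b[v]\subseteq R_b[u]$, where $R_b[u]$ is the set of $b$-successors of $u$. Taking for $\top$ a pure tautology, define for $\ell\ge1$ the pure formulas
\[
\rho:=[a]\db\top,\qquad
\pi_\ell:=\rho\to\big([a](\da^\ell j\to\db j)\wedge(\da^{\ell+1}j\to\neg\db j)\big).
\]

\begin{proposition}\label{prop:example}
For every $\ell\ge1$, the formula $\neg\rho$ is a theorem of $\HW+\{\alpha,\pi_\ell\}$. Hence it is valid in all frames validating $\alpha$ and $\pi_\ell$.
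\end{proposition}

\begin{proof}
Use the witness list that introduces, in this order, the following fresh letters:
\begin{itemize}
\item $k$ by (w1), and then $p$ with datum $(m,@_k\db m)$, for another nominal $m$;
\item $k'$ with datum $@_k\db\neg p$, and then $k_0$ with datum $@_k\da[b]p$;
\item $k_{t+1}$ with datum $@_{k_t}\da\top$, for $t=0,\dots,\ell-1$.
\end{itemize}
By $(Agree)$, the clause for $p$ at $l$ amounts to $@_lp\leftrightarrow @_k\db l$. Let $\chi$ be the conjunction of the clauses for the nominals and the clauses for $p$ at $k'$ and $k_\ell$. We reason from $\chi\wedge\rho$.

The two clauses containing $k'$ refute $@_k\db\neg p$, so $@_k[b]p$. By $\alpha$ and the clause for $k_0$, we get $@_k\da k_0$ and $@_{k_0}[b]p$. An instance of $\alpha$ yields $\vdash\da\top$, so $@_{k_t}\da k_{t+1}$ for all $t<\ell$. Since $@_k\rho$ holds, $\pi_\ell[k_\ell/j]$ gives $@_{k_0}\db k_\ell$ and $\neg @_k\db k_\ell$. The former implies $@_{k_\ell}p$, and the latter then contradicts the clause for $p$ at $k_\ell$. So $\vdash\chi\to\neg\rho$, and $(Wit)$ applies.
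\end{proof}

\begin{definition}[$\Pi_2$-rules]
A \emph{$\Pi_2$-rule} consists of finitely many premises, a conclusion, and a subset $E$ of their letters, called \emph{fresh}. It is applied through substitutions $\tau$ that map $E$ injectively to letters of the same kind, none of which occurs in $\tau(e)$ for a letter $e\notin E$ of the rule.

The rule \emph{holds} for a set $\mathcal V$ of valuations on a frame if the following is true for each $V\in\mathcal V$: whenever the premises are true everywhere under all members of $\mathcal V$ that agree with $V$ outside $E$, the conclusion is true everywhere under $V$. The rule is \emph{sound} in the frame if it holds for the set of all valuations.
\end{definition}

This is the usual reading of such rules as $\forall\exists$-statements; see \cite{bcgl}. The rules $(MP)$, $(UG)$, $(Gen@)$, $(Name@)$ and $(Paste)$ are $\Pi_2$-rules that are sound in all frames. The existential saturation rules of \cite{bc} are $\Pi_2$-rules that are sound in the frames for which they are designed.

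\begin{theorem}[Finitely many $\Pi_2$-rules do not suffice]\label{th:lower}
Let $\mathcal R$ be a finite set of $\Pi_2$-rules, each sound in all frames validating $\alpha$. Then there are $\ell\ge1$ and a set $L$ of formulas such that:
\begin{enumerate}
\item $L$ contains $\pi_\ell$ and every formula valid in all frames validating $\alpha$;
\item $L$ is closed under instances and under the rules of $\mathcal R$;
\item $\neg\rho\notin L$.
\end{enumerate}
Consequently, $\HS(@)+\{\alpha\}$, enlarged by any finite set of such rules, has a frame incomplete extension by one pure axiom.
\end{theorem}

\begin{proof}
Choose $n$ and $d\ge1$ such that each rule of $\mathcal R$ has at most $n$ nominals and its formulas have modal depth at most $d$, not counting $@$. Put $\ell=(n+2)d$.

\medskip
\emph{Step 1: two frames.} Let $I_0,I_1,I_2,Z$ be disjoint infinite sets and $I=I_0\cup I_1\cup I_2$. The worlds of $\G$ are a root $r$, the elements of $Z$, and the pairs $(i,t)$ with $i\in I$ and $0\le t\le\ell$. \emph{Column} $t$ consists of the pairs $(i,t)$, together with $Z$ when $t=\ell$. There are
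\begin{itemize}
\item $a$-edges from $r$ to $(i,0)$ for $i\in I_1\cup I_2$, from $(i,t)$ to $(i,t+1)$ for $t<\ell$, and from each world of column $\ell$ to itself;
\item $b$-edges from $r$ and from each $(i,0)$ to all of $Z$, and from $(i,0)$ to $(i,\ell)$ for $i\in I_0\cup I_1$.
\end{itemize}
The frame $\F$ is obtained by deleting the pairs with $i\in I_2$.

The frame $\G$ validates $\alpha$. At $r$, use a successor $(i,0)$ with $i\in I_2$. Every other world has an $a$-successor without $b$-successors. In $\F$, the formula $\rho$ is true exactly at $r$. From $(i,0)$ with $i\in I_1$, the only world reached in exactly $\ell$ $a$-steps is $(i,\ell)$. It is a $b$-successor of $(i,0)$ and not of $r$. Hence $\F$ validates $\pi_\ell$.

\medskip
\emph{Step 2: admissible sets.} Call a set $X$ of worlds of $\F$ \emph{admissible} if it is finite or cofinite in each column of $\F$. Put
\[
X^+=X\cup\{(i,t)\mid i\in I_2,\ X\text{ is cofinite in column }t\text{ of }\F\}.
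\]
The admissible sets form a Boolean algebra containing all singletons. The map $X\mapsto X^+$ is a Boolean embedding into the powerset of $\G$ that fixes singletons.

Compute $\da X$ and $\db X$ in $\F$. For $t<\ell$, the set $\da X$ is finite or cofinite in column $t$ according as $X$ is so in column $t+1$. On column $\ell$ it agrees with $X$. The set $\db X$ misses all columns except column $0$. If $X$ meets $Z$, it contains that column. Otherwise $X$ is finite in column $\ell$, so $\db X$ is finite. Thus both sets are admissible.

These descriptions also show that $(\da X)^+$ and $(\db X)^+$ agree, on the pairs with $i\in I_2$, with the sets $\da(X^+)$ and $\db(X^+)$ computed in $\G$. They agree on $\F$ as well. Indeed, only $r$ gains successors in $\G$, and if one of the new successors lies in $X^+$, then $X$ already contains some $(i,0)$ with $i\in I_1$.

Call a valuation $V$ on $\F$ admissible if all sets $V(p)$ are. Define $V^+$ on $\G$ by $V^+(p)=V(p)^+$ and $V^+(j)=V(j)$. By induction on formulas we obtain:
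\begin{quote}
$(*)$\quad the truth set $X$ of a formula in $(\F,V)$ is admissible, and its truth set in $(\G,V^+)$ is $X^+$.
\end{quote}
Let $L$ consist of the formulas true everywhere in $\F$ under all admissible valuations. By Step 1 and $(*)$, $L$ satisfies items 1 and 3 and is closed under instances.

It remains to prove that each rule of $\mathcal R$ holds for the admissible valuations. To see that this is enough, suppose that the $\tau$-images of its premises lie in $L$, and let $V_0$ be admissible. Let $V$ give each letter $e$ the value of $\tau(e)$ under $V_0$. By the freshness condition, every admissible change of $V$ on $E$ is induced, on the letters of the rule, by an admissible change of $V_0$ on $\tau(E)$. So the premises are true everywhere after every such change. The conclusion is then true everywhere under $V$, and its $\tau$-image is true everywhere under $V_0$.

\medskip
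\emph{Step 3: cutting the paths.} Fix a rule of $\mathcal R$, with set of letters $Q$ and fresh letters $E$. Suppose that its conclusion fails somewhere in $(\F,V)$, with $V$ admissible. By $(*)$ it fails in $(\G,V^+)$. The rule is sound in $\G$, so some premise $\psi$ fails at some world $w$ of $(\G,U)$, where $U$ agrees with $V^+$ outside $E$. We shall refute $\psi$ in $\F$ under an admissible valuation that agrees with $V$ outside $E$.

Let $D$ consist of $w$ and the $U$-values of the nominals in $Q$, so $|D|\le n+1$. Split the columns $0,\dots,\ell-1$ into $n+2$ blocks of $d$ consecutive columns. Some block misses $D$; let $c<\ell$ be its last column. Every edge goes from $r$ to column $0$, or from one column to the next, or into column $\ell$, which is never left. So column $c$ cannot be reached from $D$ in fewer than $d$ steps.

Let $\F^-$ and $\G^-$ result from deleting the $a$-edges that start in column $c$. The evaluation of $\psi$ at $w$ only uses edges that start fewer than $d$ steps from $D$. Hence $\psi$ still fails at $w$ in $(\G^-,U)$.

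\medskip
\emph{Step 4: a map from $\F$ to $\G$.} The \emph{colour} of a world of $\G$ is the set of letters of $Q$ true there under $U$. The \emph{type} of $i\in I$ records which of $I_0,I_1,I_2$ contains $i$, and the colours of $(i,0),\dots,(i,\ell)$. There are finitely many colours and types. Choose finite sets $J\subseteq I$ and $Z_0\subseteq Z$ such that, with $K=\{r\}\cup Z_0\cup(J\times\{0,\dots,\ell\})$:
\begin{itemize}
\item $D\subseteq K$;
\item every type occurring in $I$ occurs in $J$, and every colour occurring in $Z$ occurs in $Z_0$;
\item for each propositional variable $p\in Q$, membership in $V(p)$ is constant on the part of each column of $\F$ outside $K$.
\end{itemize}
Pick $i^*\in I_2\setminus J$ and $z^*\in Z\setminus Z_0$. For the indices $i\in J\cap I_2$, pick pairwise distinct $i'\in I_1\setminus J$ and $i''\in I_0\setminus J$. Define a map $h$ from the worlds of $\F$ to those of $\G$:
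\begin{itemize}
\item $h$ fixes the worlds of $\F$ that lie in $K$;
\item for $i\in J\cap I_2$, put $h(i',t)=(i,t)$ if $t\le c$, and $h(i'',t)=(i,t)$ if $t>c$;
\item every remaining world of column $t$ goes to $(i^*,t)$ if $t<\ell$, and to $z^*$ if $t=\ell$.
\end{itemize}
The map $h$ preserves columns and is constant on a cofinite part of each column. Every world of $K$ has exactly one preimage. We therefore get an admissible valuation $U'$ by putting $U'(e)=h^{-1}(U(e))$ for $e\in Q$ and $U'(e)=V(e)$ otherwise.

This valuation agrees with $V$ outside $E$. A nominal in $Q\setminus E$ denotes a world of $\F$ in $K$, which is fixed by $h$. For a variable $p\in Q\setminus E$, agreement on $K$ is clear. If $u\notin K$ lies in column $t$, then $h(u)$ is $z^*$ or has its index in $I_2$. So both $u\in V(p)$ and $h(u)\in V^+(p)$ say that $V(p)$ is cofinite in column $t$.

\medskip
\emph{Step 5: transferring truth.} Let $Y$ consist of the worlds of $\F$ in $K\cup Z$, the pairs $(i,t)$ with $i\in I_1$ and either $t\le c$ or $t=\ell$, and the pairs $(i'',t)$ with $i\in J\cap I_2$ and $t>c$. This set contains $h^{-1}(K)$ and is closed under the edges of $\F^-$. Let $u\in Y$.

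\emph{(Forth)} The map $h$ sends each edge of $\F^-$ starting at $u$ to an edge of $\G^-$ with the same label. For $a$-edges from $r$, the image of the target has its index in $I_1\cup I_2$. For an $a$-edge between consecutive columns, both ends are sent to pairs with the same index. Loops go to loops, and $h(Z)\subseteq Z$ handles the $b$-edges into $Z$. A $b$-edge from $(i,0)\in Y$ to $(i,\ell)$ is fixed if $i\in J$. Otherwise $i\in I_1\setminus J$, and its target is sent to $z^*$.

\emph{(Back)} For each edge of $\G^-$ from $h(u)$ to $y$, there is an edge of $\F^-$ with the same label from $u$ to some $v$, such that $h(v)$ and $y$ satisfy the same formulas over $Q$ in $(\G^-,U)$. To prove this, note that exchanging two elements of $Z$ of the same colour, or two indices of the same type, is a colour-preserving automorphism of $\G^-$. There are four cases.
\begin{itemize}
\item For a $b$-edge into $Z$, take $v\in Z_0$ with the colour of $y$.
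\item For a $b$-edge from $(i,0)$ to $(i,\ell)$, we have $i\notin I_2$. So $i\in J$ and $u=h(u)$; take $v=y$.
\item For an $a$-edge from $r$, choose $i\in J$ of the same type as the index of $y$. Take $v=(i,0)$ if $i\in I_1$, and $v=(i',0)$ if $i\in I_2$.
\item For any other $a$-edge, both $u$ and $h(u)$ have exactly one $a$-successor, and (Forth) applies.
\end{itemize}

Induction on formulas $\phi$ over $Q$ now gives, for all $u\in Y$,
\[
(\F^-,U'),u\models\phi\quad\text{iff}\quad(\G^-,U),h(u)\models\phi .
\]
The case of $@_j$ uses $U'(j)\in Y$ and $h(U'(j))=U(j)$. Hence $\psi$ fails at $h^{-1}(w)$ in $(\F^-,U')$. Since $h$ preserves columns, column $c$ cannot be reached from $h^{-1}(D)$ in fewer than $d$ steps of $\F$. As in Step 3, $\psi$ also fails at $h^{-1}(w)$ in $(\F,U')$. So the rule holds for the admissible valuations, which proves item 2.

For the last assertion of the theorem, add $(MP)$, $(UG)$, $(Gen@)$, $(Name@)$ and $(Paste)$ to $\mathcal R$ and use Proposition~\ref{prop:example}.
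\end{proof}

\section{Conclusions and related work}\label{sec:final}

We added one rule to the systems of \cite{lms} and obtained strong frame completeness for all inductive axioms, in the original languages. We also showed, in the binder-free case with two unary operators, that no finite set of sound $\Pi_2$-rules achieves this.

Completeness for pure axioms through named models is classical \cite{gg,brv,bc}, and our Henkin model follows that construction and its many-sorted form in \cite{lms}. Proposition~\ref{prop:pers} uses the Sahlqvist--van Benthem method of minimal valuations, as extended to inductive formulas by Goranko and Vakarelov \cite{gv06}. The entries other than (w3) are Henkin witness axioms, and (w3) is in the spirit of Tseitin's extension rule \cite{tseitin}. What we add is their joint discharge, which makes the minimal valuations available inside the binder-free language.

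The closest work concerns the combination of pure and Sahlqvist axioms. Converse operators make such combinations possible, as shown by Goranko and Vakarelov \cite{gv01}; see also Venema \cite{venema}. Without converses, ten Cate, Marx and Viana \cite{cmv} proved completeness for modal Sahlqvist axioms alone, and incompleteness for a combination with a pure axiom. Conradie and Robinson \cite{cr} proved correspondence for hybrid inductive formulas, and completeness for their skeletal and nominally skeletal subclasses. Zhao obtained completeness for skeletal classes with the binder $\downarrow$ \cite{zhao1} and for extended skeletal formulas without it \cite{zhao2}. These results keep the standard rules, whereas ours changes the rules in order to cover the whole inductive class. Hodkinson and Paternault \cite{hp} take another route, generating an infinite set of axioms from a given elementary class.

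Blackburn and ten Cate \cite{bc} showed that finitely many rules without side conditions cannot give completeness for all pure extensions. They also introduced rules with fresh nominals that handle particular conditions, such as confluence. Theorem~\ref{th:lower} shows that, once $\alpha$ is present, finitely many rules with fresh letters fail as well. It thus strengthens the incompleteness result of \cite{cmv} from the standard rules to every finite set of sound $\Pi_2$-rules. The use of general frames containing all singletons is standard in such arguments.

The extra world in Proposition~\ref{prop:gap} is a device that goes back to Blackburn and Seligman \cite{bs}. Chen and Ro\c su \cite{chen} recently proved the related fact that global completeness fails for the hybrid language with $\forall$ and nominals but without $@$. A stronger many-sorted language, in which $@$ also applies to state variables, is studied in \cite{lms2}.

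Two questions remain. We make no claim about the induction axiom of dynamic logic used in \cite{lms}, or about completeness for its standard models. Also, Theorem~\ref{th:lower} concerns rules whose fresh letters are absent from all other substituted formulas. We do not know whether finitely many rules of bounded length with more liberal side conditions could replace $(Wit)$.

\end{document}
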